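\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm,geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\norm}[2]{\left|#1\right|_{#2}}
\newcommand{\bbR}{\mathbb R}
\newcommand{\bfH}{\mathbf H}
\newcommand{\bfV}{\mathbf V}
\newcommand{\bfY}{\mathbf Y}
\newcommand{\bfF}{\mathbf F}
\newcommand{\bfT}{\mathbf T}
\newcommand{\bfy}{\mathbf y}
\newcommand{\bfn}{\mathbf n}
\newcommand{\bPi}{\bm\Pi}
\newcommand{\fkD}{\mathfrak D}
\newcommand{\fkV}{\mathfrak V}
\newcommand{\clB}{\mathcal B}
\newcommand{\clC}{\mathcal C}
\newcommand{\clE}{\mathcal E}
\newcommand{\clG}{\mathcal G}
\newcommand{\clI}{\mathcal I}
\newcommand{\clJ}{\mathcal J}
\newcommand{\clK}{\mathcal K}
\newcommand{\clN}{\mathcal N}
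\newcommand{\clO}{\mathcal O}
\newcommand{\clS}{\mathcal S}
\newcommand{\clU}{\mathcal U}
\newcommand{\clV}{\mathcal V}
\newcommand{\clW}{\mathcal W}
\newcommand{\rme}{\mathrm e}
\newcommand{\rmi}{\mathrm i}
\newcommand{\rmd}{\mathrm d}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diver}{div}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\real}{Re}
\DeclareMathOperator{\imag}{Im}

\begin{document}
\title[Global rapid stabilization under dynamic slip]{Global rapid stabilization to bounded Navier--Stokes trajectories under dynamic slip boundary conditions by actuators in an arbitrary open set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the Navier--Stokes equations in a smooth bounded connected domain of dimension two or three, under dynamic slip boundary conditions of Navier, vorticity, or Neumann type. The target trajectory is bounded in $W^{1,2}\cap L^\infty$, and the external forces are square integrable uniformly on unit time intervals. Given any nonempty open subset and any exponential rate, we find finitely many actuators in that subset which stabilize the flow to the target at that rate, from every initial state of finite energy. The feedback switches at most twice, before an arbitrarily small time~$\tau$, and is linear afterwards. Between switches, solutions are taken in the Leray--Hopf sense. The actuators do not depend on the initial state, and from time~$\tau$ on neither does the constant in the decay estimate. The key fact is that, owing to the inertia of the wall, oscillating interior forces reproduce arbitrary tangential boundary forces. We also show that the explicit feedback of Priyasad and Rodrigues, whose actuators are spread over the whole domain, gives monotone decay at any rate for targets bounded in~$W^{1,2}$.
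\end{abstract}
\maketitle

\section{Introduction}
Let $\Omega\subset\bbR^d$, $d\in\{2,3\}$, be a smooth bounded domain with boundary~$\Gamma$ and outward unit normal~$\bfn$. For $t>0$, we study the controlled system
\begin{subequations}\label{nse}
\begin{align}
&\partial_t\bfy=\nu\Delta\bfy-(\bfy\cdot\nabla)\bfy-\nabla p+\mathbf f+\sum_{i=1}^mu_i\Phi_i,\qquad\diver\bfy=0,&&\text{in }\Omega,\\
&\beta\partial_t\bfy=-\fkD\bfy-\nu\mathfrak L\bfy+\mathbf g,\qquad\bfy\cdot\bfn=0,&&\text{on }\Gamma,\\
&\bfY(0)=\bfY_0,\qquad\text{where }\bfY\coloneqq(\bfy,\bfy|_\Gamma).
\end{align}
\end{subequations}
The constants $\nu$ and $\beta$ are positive. The external forces are $\mathbf f$ and the tangent field~$\mathbf g$. The actuators $\Phi_i=\Phi_i(x)$ are fixed, and $u(t)\in\bbR^m$ is the input. With $(\nabla w)_{ij}=\partial_jw_i$, and with the subscript $\bfT$ denoting the tangential part,
\[
\mathfrak Lw\coloneqq\bigl((\nabla w+\varkappa(\nabla w)^\top)\bfn\bigr)_\bfT,\qquad\varkappa\in\{1,-1,0\}.
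\]
The three values of $\varkappa$ give the dynamic Navier, vorticity, and Neumann conditions. The operator $\fkD$ is symmetric and positive. Typical choices are a friction $\alpha\mathbf 1$ with $\alpha>0$, and $\alpha\mathbf 1+\Delta_\partial$ with $\Delta_\partial$ a nonnegative Laplace--Beltrami operator. The state space is
\begin{gather*}
\bfH\coloneqq H\times L^2_\bfT,\qquad\norm{(y,\varphi)}{\bfH}^2\coloneqq\norm{y}{L^2(\Omega)}^2+\beta\norm{\varphi}{L^2(\Gamma)}^2,\\
H\coloneqq\{y\in L^2(\Omega,\bbR^d)\mid\diver y=0,\ (y\cdot\bfn)|_\Gamma=0\},\qquad L^2_\bfT\coloneqq L^2(\Gamma,\bfT\Gamma).
\end{gather*}
We write $\Pi$ for the Helmholtz projection onto~$H$, and $\bfF\coloneqq(\Pi\mathbf f,\beta^{-1}\mathbf g)$.

\subsection{Stabilizability to a reference trajectory}
Let $\widehat\bfY=(\widehat\bfy,\widehat\bfy|_\Gamma)$ solve~\eqref{nse} with $u=0$, from its own initial state. We look for a feedback under which the error $Y\coloneqq\bfY-\widehat\bfY$ obeys
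\begin{equation}\label{goal}
\norm{Y(t)}{\bfH}\le C\rme^{-\mu(t-s)}\norm{Y(s)}{\bfH},\qquad t\ge s\ge0.
\end{equation}
Both the rate $\mu$ and an open set $\omega\subset\Omega$ containing the supports of the actuators are prescribed in advance. One finite family of actuators has to serve all $\bfY_0\in\bfH$.

\subsection{On the literature}
Weak solutions under dynamic slip are studied in~\cite{ABM}. The stabilization of~\eqref{nse} was taken up by Priyasad and Rodrigues~\cite[Thms.~2.2 and~6.1]{PR}. For targets bounded in $W^{1,2}$, their explicit feedback makes $\norm{Y}{\bfH}^2$ decay monotonically at the rate $\alpha/\beta$, where $\alpha$ is the bottom of the spectrum of~$\fkD$. It needs actuators in every cell of a fine partition of~$\Omega$, so neither $\mu$ nor $\omega$ can be prescribed. For static slip, see~\cite{RS}. Boundary feedbacks for linear parabolic equations with dynamic boundary conditions are treated in~\cite{DynPar}.

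For no-slip walls, Barbu, Rodrigues, and Shirikyan~\cite{BRS} proved local stabilization to trajectories with prescribed $\mu$ and~$\omega$. To act on large data from a small set, one uses the return method of Coron~\cite{Coron}; see~\cite{Glass} for the Euler equations and~\cite{CMS} for static Navier slip. Global controllability with no-slip walls was recently obtained by Liao, L\"u, Wang, and Zhang~\cite{LLWZ}, who combine the return method with steady streaming in oscillating boundary layers; see also~\cite{NoSlip}. The controls in~\cite{LLWZ} range over an infinite-dimensional space. The reduction to finitely many actuators goes back to Agrachev and Sarychev~\cite{AS} and Shirikyan~\cite{Shi}. For localized forces, see~\cite{BDP,FinDim}.

Among the results with prescribed $\mu$ and $\omega$, the closest one we know is due to Huang, Huang, Liu, and Zhuo~\cite{HHLZ}. It concerns no-slip walls in dimension three and uses finitely many sensors. For the zero target, they obtain semiglobal stabilization with an optimal number of actuators. For time-dependent targets~\cite[Thm.~1.2]{HHLZ}, they assume bounds on the target in $C^2$ and on its time derivative in~$C^1$. The initial error lies in a ball of $W^{1,2}_0$, and the number of actuators may depend on the radius of that ball.

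\subsection{Contents}
Section~\ref{sec:results} states the results, and Section~\ref{sec:setting} fixes the setting. Section~\ref{sec:aver} identifies limits of weak solutions under oscillating forces. In Section~\ref{sec:steer} we steer large states with a fixed family of actuators. The stabilizability results are proven in Section~\ref{sec:stab}. Section~\ref{sec:satisf} shows that the assumptions can be met.

\section{Stabilization from an arbitrary open set}\label{sec:results}

\subsection{Contributions and approach}
Theorem~\ref{th:main} removes the restrictions on the rate and on the location of the actuators in~\cite{PR}, and it remains global. In exchange, the target must also be bounded pointwise, the forces must be bounded on unit time intervals, and the feedback is no longer static or explicit. In contrast with the tracking result of~\cite{HHLZ}, the actuators are independent of the initial state, which only has finite energy, and the target need not be smooth. We use the full state, and we do not treat no-slip walls. Theorem~\ref{th:explicit} keeps the feedback and the targets of~\cite{PR}, and removes the restriction on the rate.

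The main new ingredient is Lemma~\ref{lem:wall}. A force in $\omega$ of high frequency $\sigma$ drives a potential flow that reaches~$\Gamma$. Since $\beta>0$, the wall velocity cannot follow it, and a Stokes layer forms. Mean effects of such layers are classical~\cite{LH}. In~\cite{LLWZ}, oscillations of amplitude $\sigma^{1/2}$ produce a mean slip \emph{velocity}. Under dynamic slip, we find that the amplitude $\sigma^{1/4}$ produces a mean \emph{force} on the wall, and that sums of these forces are dense in~$L^2_\bfT$. At this smaller amplitude we can pass to the limit in arbitrary Leray--Hopf solutions. Once wall forces are available, the return method creates no further boundary layer.

\subsection{Main results}
The first assumption is in force throughout. Constants may depend on $\Omega$, $\nu$, $\beta$, $\varkappa$, and~$\fkD$.

\begin{assumption}\label{ass:D}
The domain $\Omega$ is bounded, connected, and of class~$C^\infty$. The operator $\fkD\colon\fkV\to\fkV'$ is bounded, symmetric, and coercive, where $\fkV=W^{\gamma,2}(\Gamma,\bfT\Gamma)$ for some $\gamma\ge0$.
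\end{assumption}

\begin{assumption}\label{ass:target}
The target is a weak solution with $u=0$ and, for a constant $\widehat C$,
\[
\norm{\widehat\bfy}{L^\infty(\bbR_+;W^{1,2}(\Omega))}\le\widehat C,\qquad\norm{\widehat\bfy}{L^\infty(\bbR_+\times\Omega)}\le\widehat C,\qquad\sup_{t\ge0}\norm{\bfF}{L^2(t,t+1;\bfH)}\le\widehat C.
\]
\end{assumption}

Weak solutions are always meant in the Leray--Hopf sense. They satisfy the energy inequality starting from the initial time and from almost every later time. We call these starting times \emph{admissible}. If $d=2$, every time is admissible. Section~\ref{sec:setting} gives the precise definitions, including that of the energy space~$\bfV$.

\subsubsection{The actuators}
After a translation, $\omega$ contains the closure of a cube $Q=(-\ell,\ell)^d$. Let $e_1,\dots,e_d$ be the canonical basis of~$\bbR^d$. Fix divergence-free fields $\zeta_j\in C_c^\infty(\omega,\bbR^d)$ with $\zeta_j=e_j$ near~$\overline Q$. Fix also $\psi_1,\psi_2\in C^\infty(\bbR)$, supported in $[-\ell,\ell]$, such that
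\begin{equation}\label{psi}
\text{the $C^1$-closure of }\operatorname{span}\{\psi_1^{(n)},\psi_2^{(n)}\mid n\ge0\}\text{ contains }C_c^\infty(-\ell,\ell).
\end{equation}
Such functions exist by Lemma~\ref{lem:psi}. The first $m_0$ actuators are
\begin{equation}\label{act}
\zeta_j,\quad(\zeta_j\cdot\nabla)\zeta_j,\quad1_Qe_j\quad(1\le j\le d),\qquad(\partial_j\Psi)e_l-(\partial_l\Psi)e_j\quad(1\le j<l\le d),
\end{equation}
where $\Psi$ runs over the $2^d$ products $\psi_{i_1}(x_1)\cdots\psi_{i_d}(x_d)$. Thus $m_0=10$ if $d=2$, and $m_0=33$ if $d=3$. This group depends only on~$\omega$, and it handles large errors.

The remaining actuators are the fields $1_{Q'}e_j$, where $Q'$ runs over the dyadic subcubes of $Q$ of one generation. That generation depends on $\mu$ and~$\widehat C$.

\subsubsection{The feedback-input operator}
The controller consists of a radius $\delta>0$, linear operators $K(t)\colon\bfH\to\bbR^m$, and, for each integer $n\ge1$, a threshold $M_n$ and a finite list of inputs in $L^2(\bbR_+;\bbR^m)$. Take the least $n\ge1$ with $\norm{\bfY_0}{\bfH}\le n$. Let $t_1$ be the first time at which $\bfY(t)\in\bfV$ and $\norm{\bfY(t)}{\bfV}\le M_n$. Let $t_2$ be the first time at which $\norm{Y(t)}{\bfH}\le\delta$. We set
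\begin{equation}\label{feed}
u(t)\coloneqq\begin{cases}0,&t<\min\{t_1,t_2\},\\u_*(t-t_1),&t_1\le t<t_2,\\K(t)Y(t),&t\ge t_2,\end{cases}
\end{equation}
where $u_*$ is a member of the list selected by the pair $(\bfY(t_1),\widehat\bfY(t_1))$. A \emph{closed-loop solution} is a weakly continuous $\bfY$ which is a weak solution of~\eqref{nse} on each of these at most three intervals.

\subsubsection{Stabilizability}
\begin{theorem}\label{th:main}
Let Assumptions~\ref{ass:D} and~\ref{ass:target} hold, let $\omega\subset\Omega$ be open and nonempty, and let $\mu>0$. There are actuators $\Phi_1,\dots,\Phi_m$ supported in~$\omega$ and constants $C,\delta>0$, which depend only on $(\omega,\mu,\widehat C)$, and uniformly bounded operators $K(t)$, with the following property.

For each $\tau\in(0,1]$, the thresholds and lists in~\eqref{feed} can be chosen so that, for every $\bfY_0\in\bfH$, a closed-loop solution exists, and every closed-loop solution satisfies $t_2\le\tau$ and
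\begin{equation}\label{main}
\norm{Y(t)}{\bfH}\le C\rme^{-\mu(t-s)}\min\{1,\norm{Y(s)}{\bfH}\}\qquad\text{for all admissible $s$ and all }t\ge\max\{s,\tau\}.
\end{equation}
Moreover, \eqref{goal} holds for all admissible $s$ and all $t\ge s$, with a constant that depends in addition on $\tau$ and on an upper bound for~$\norm{\bfY_0}{\bfH}$.
\end{theorem}

The operator $K(t)$ is given in~\eqref{K}. It is computed from the target on $[t,t+1]$.

For large $\mu$, the value $C=1$ in~\eqref{goal} is in general impossible when the actuators avoid a fixed open set; see Remark~\ref{rem:C1}. It is possible when they are spread out. Fix $c\in(0,1)$. An \emph{$h$-placement} consists of finitely many disjoint measurable cells $\clO_i\subset\Omega$ and measurable subsets $\omega_i\subset\clO_i$ with
\[
\operatorname{diam}\clO_i\le h,\qquad|\Omega\setminus\textstyle\bigcup_i\clO_i|\le h/c,\qquad|\omega_i|\ge c|\clO_i|>0.
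\]
Let $\clU$ be the span of the actuators $1_{\omega_i}e_j$, and let $P_{\Pi\clU}$ be the orthogonal projection in $H$ onto~$\Pi\clU$. The feedback of~\cite{PR} is
\begin{equation}\label{feedPR}
\Pi\textstyle\sum_iu_i\Phi_i=-\lambda P_{\Pi\clU}(\bfy-\widehat\bfy).
\end{equation}

\begin{theorem}\label{th:explicit}
Let Assumption~\ref{ass:D} hold, let $\bfF\in L^2_{\rm loc}([0,\infty);\bfH)$, and let the target be a weak solution with $\widehat\bfy\in L^\infty(\bbR_+;W^{1,2}(\Omega))$. For every $\mu>0$ there are $h_*,\lambda_*>0$ with the following property. For every $h$-placement with $h\le h_*$ and every $\lambda\ge\lambda_*$, all weak solutions of~\eqref{nse} with the feedback~\eqref{feedPR} satisfy~\eqref{goal} with $C=1$, for all admissible~$s$.
\end{theorem}

Here $\lambda_*$ does not depend on the placement, and no extension property of the cells is needed. Both theorems are proven in Section~\ref{sec:stab}.

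\section{Mathematical setting}\label{sec:setting}
Let $V\coloneqq H\cap W^{1,2}(\Omega,\bbR^d)$, with the $W^{1,2}$-norm, and let $\clV\coloneqq V\cap C^\infty(\overline\Omega,\bbR^d)$. We write
\[
[v]\coloneqq(v,v|_\Gamma),\qquad\bPi f\coloneqq(\Pi f,0),\qquad\bfV\coloneqq\{[v]\mid v\in V,\ v|_\Gamma\in\fkV\}.
\]
The first components of pairs $Y,Z,R,\Theta$ are denoted by $y,z,r,\theta$. All forms are extended to complex fields multilinearly, without conjugation.

\subsection{The Stokes and convection operators}
For $[v],[z]\in\bfV$, put
\begin{equation}\label{form}
\langle A[v],[z]\rangle\coloneqq\nu\int_\Omega(\nabla v+\varkappa(\nabla v)^\top):\nabla z+\langle\fkD v,z\rangle=\nu\int_\Omega\nabla v:\nabla z+\mathfrak d(v,z).
\end{equation}
The second equality is an integration by parts, with $\mathfrak d(v,z)\coloneqq\langle\fkD v,z\rangle-\nu\varkappa\int_\Gamma((z\cdot\nabla)\bfn)\cdot v$. The form $\mathfrak d$ involves only traces, and it is symmetric and bounded on~$\fkV$.

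For $z=v$, the first integral in~\eqref{form} is nonnegative. Hence $\norm{[v]}{\bfV}^2\coloneqq\langle A[v],[v]\rangle$ controls $\norm{v}{\fkV}^2$ and then, by the second expression, $\norm{v}{V}^2$. This makes $\bfV$ a Hilbert space, compactly embedded in~$\bfH$.

The set $[\clV]$ is dense in $\bfV$ and in~$\bfH$. Indeed, approximate the boundary component by a smooth tangent field and lift it through the stationary Stokes problem. Then use the density of divergence-free test fields in $H\cap W_0^{1,2}$ and in~$H$; see~\cite[Ch.~1]{Temam}. We identify $\bfH$ with its dual, so that $\bfV\subset\bfH\subset\bfV'$.

Let $b(v,w,z)\coloneqq\int_\Omega((v\cdot\nabla)w)\cdot z$ and $\langle B(v,w),[z]\rangle\coloneqq b(v,w,z)$. For $v\in V$ and $w,z\in W^{1,2}$ we have
\begin{equation}\label{b}
b(v,w,z)=-b(v,z,w),\qquad|b(v,z,v)|\le C\norm{v}{H}^{1/2}\norm{v}{V}^{3/2}\norm{\nabla z}{L^2}.
\end{equation}

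\subsection{Weak solutions}
System~\eqref{nse} takes the form
\begin{equation}\label{evol}
\clN(Y)\coloneqq\dot Y+AY+B(y,y)=F,
\end{equation}
with $F=\bfF+\bPi\sum_iu_i\Phi_i$. Until the end of Section~\ref{sec:steer}, the letter $Y$ denotes a solution of~\eqref{evol}, and not the error.

Let $F$ be locally square integrable with values in~$\bfH$. A \emph{weak solution} is a weakly continuous $\bfH$-valued function, locally square integrable in~$\bfV$, which solves~\eqref{evol} in $\bfV'$ and satisfies
\begin{equation}\label{energy}
\tfrac12\norm{Y(t)}{\bfH}^2+\int_s^t\norm{Y}{\bfV}^2\le\tfrac12\norm{Y(s)}{\bfH}^2+\int_s^t(F,Y)_\bfH\qquad\text{for all }t\ge s,
\end{equation}
when $s$ is the initial time and for almost every later~$s$. Any $s$ for which~\eqref{energy} holds is admissible.

The Galerkin method gives a weak solution for each initial state in~$\bfH$, also when $F$ contains a bounded linear feedback; see~\cite[Sect.~4]{PR} and~\cite[Ch.~3]{Temam}. Inequality~\eqref{energy} survives the limit because the approximations converge strongly in $L^2(\bfH)$. If $d=2$, the solution is unique and~\eqref{energy} is an equality for all~$s$.

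\begin{lemma}\label{lem:rel}
Let $Y$ be a weak solution of~\eqref{evol} on a bounded interval. Let $Z\in L^2(\bfV)$ satisfy $\dot Z\in L^2(\bfV')$ and $z\in L^\infty(V)$. Then $R\coloneqq Y-Z$ satisfies, for admissible $s$ and $t\ge s$,
\[
\tfrac12\norm{R(t)}{\bfH}^2+\int_s^t\bigl(\norm{R}{\bfV}^2+b(r,z,r)\bigr)\le\tfrac12\norm{R(s)}{\bfH}^2+\int_s^t\langle F-\clN(Z),R\rangle.
\]
\end{lemma}
\begin{proof}
If $Z\in C^1(\bfV)$, add to~\eqref{energy} the integral of $\frac{\rmd}{\rmd t}\bigl(\frac12\norm{Z}{\bfH}^2-(Y,Z)_\bfH\bigr)$, and use $b(y,y,z)+b(z,z,y)=-b(r,z,r)$. In general, mollify $Z$ in time. The trilinear terms converge by dominated convergence, since $z\in L^\infty(V)$.
\end{proof}

\section{Weak solutions under oscillating forces}\label{sec:aver}
Fix $T>0$. Functions on $(0,T)$ are extended by zero to $(0,2T)$. For $\eps\in(0,1)$, let $\sigma\coloneqq2\nu\eps^{-2}$.

We say that a family $G_\eps\in L^2(0,T;\bfH)$ \emph{averages to} $G_*\in L^2(0,T;\bfH)$ if there are a real $\vartheta\in C_c^\infty(0,T)$, fields $v_\eps\in\clV+\rmi\clV$, and complex matrix fields $\mathsf M_\eps(x)$ such that $w_\eps\coloneqq\vartheta(t)\real(\rme^{\rmi\sigma t}v_\eps)$ satisfies, as $\eps\to0$,
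\begin{subequations}\label{av}
\begin{align}
&\clN([w_\eps])=G_\eps-G_{*\eps}+\real(\rme^{\rmi\sigma t}\Xi_\eps)+\mathsf e_\eps,\label{av-a}\\
&G_{*\eps}\rightharpoonup G_*\text{ in }L^2(0,2T;\bfH),\qquad\mathsf e_\eps\to0\text{ in }L^2(0,2T;\bfV'),\label{av-b}\\
&\norm{v_\eps}{L^\infty}+\norm{\mathsf M_\eps}{L^\infty}+\norm{\Xi_\eps}{C^1([0,2T];\bfH+\rmi\bfH)}\le C\eps^{-1/2},\label{av-c}\\
&\sup_{\norm{r}{V}\le1}\Bigl|b(r,v_\eps,r)-\int_\Omega\mathsf M_\eps r\cdot r\Bigr|\to0.\label{av-d}
\end{align}
\end{subequations}
In particular, the zero family averages to zero.

\begin{theorem}\label{th:aver}
Let $G_\eps$ average to~$G_*$. Along a sequence $\eps\to0$, let $F_\eps\rightharpoonup F$ in $L^2(0,2T;\bfH)$, and let $Y_\eps$ be weak solutions with forces $F_\eps+G_\eps$ such that $Y_\eps(0)\to Y_0$ in~$\bfH$. Then a subsequence of $Y_\eps-[w_\eps]$ converges in $L^2(0,2T;\bfH)$ to a weak solution with force $F+G_*$ and initial state~$Y_0$.
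\end{theorem}

\begin{proof}
The difference $R=R_\eps\coloneqq Y_\eps-[w_\eps]$ solves
\begin{equation}\label{eqR}
\clN(R)=F_\eps+G_{*\eps}-B(w_\eps,r)-B(r,w_\eps)-\real(\rme^{\rmi\sigma t}\Xi_\eps)-\mathsf e_\eps.
\end{equation}
By Lemma~\ref{lem:rel}, for admissible $s$ and $t\ge s$,
\begin{gather}
\tfrac12\norm{R(t)}{\bfH}^2+\int_s^t\norm{R}{\bfV}^2\le\tfrac12\norm{R(s)}{\bfH}^2+\int_s^t(F_\eps+G_{*\eps},R)_\bfH+D(s)-D(t),\label{enR}\\
D(t)\coloneqq\int_0^t\Bigl(b(r,w_\eps,r)+\real\bigl(\rme^{\rmi\sigma s}(\Xi_\eps,R)_\bfH\bigr)+\langle\mathsf e_\eps,R\rangle\Bigr)\rmd s.\notag
\end{gather}

\emph{Step 1: $D$ tends to zero uniformly.} The function $D$ is continuous and $D(0)=0$. Let $t_*\le2T$ be maximal with $|D|\le1$ on $[0,t_*]$. Inequality~\eqref{enR} with $s=0$ gives the first bound below. The second follows from it by~\eqref{eqR}, \eqref{b}, and~\eqref{av-c}. With $C$ independent of $\eps$ and~$t_*$,
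\[
\sup_{[0,t_*]}\norm{R}{\bfH}+\norm{R}{L^2(0,t_*;\bfV)}\le C,\qquad|\dot R|_{L^1(0,t_*;\bfV')}\le C\eps^{-1/2}.
\]
Let $h\coloneqq\pi/\sigma=O(\eps^2)$ and $\delta_hR\coloneqq R(\cdot+h)-R$. Since $\norm{Z}{\bfH}^2\le\norm{Z}{\bfV'}\norm{Z}{\bfV}$, we have for $h\le t\le t_*$
\[
\int_0^{t-h}\norm{\delta_hR}{\bfH}\le\bigl(h|\dot R|_{L^1(0,t;\bfV')}\bigr)^{1/2}\bigl(2\norm{R}{L^1(0,t;\bfV)}\bigr)^{1/2}\le C\eps^{3/4}.
\]
Suppose that a scalar function $\phi$ satisfies
\begin{equation}\label{phi}
|\phi|\le C\eps^{-1/2},\qquad|\delta_h\phi|\le C\eps^{-1/2}(h+\norm{\delta_hR}{\bfH}).
\end{equation}
As $\rme^{\rmi\sigma h}=-1$, we obtain
\begin{equation}\label{osc}
2\Bigl|\int_0^t\rme^{\rmi\sigma s}\phi(s)\,\rmd s\Bigr|\le\int_0^{t-h}|\delta_h\phi|+2h\sup|\phi|\le C\eps^{1/4}.
\end{equation}
The final bound is immediate for $t<h$. By~\eqref{av-c}, the function $\phi=\vartheta\int_\Omega\mathsf M_\eps r\cdot r+(\Xi_\eps,R)_\bfH$ satisfies~\eqref{phi}. Together with~\eqref{av-b} and~\eqref{av-d}, this gives $\sup_{[0,t_*]}|D|\to0$. Hence $t_*=2T$ for small~$\eps$.

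\emph{Step 2: the limit.} Test~\eqref{eqR} with $[z]$, $z\in\clV$, and integrate over $(0,t)$. The function
\[
\phi=\vartheta\bigl(b(v_\eps,z,r)+b(r,z,v_\eps)\bigr)-(\Xi_\eps,[z])_\bfH
\]
satisfies~\eqref{phi}. By~\eqref{osc} and~\eqref{av-b}, the last four terms of~\eqref{eqR} contribute $o(1)$, uniformly in~$t$. Thus $(R_\eps(\cdot),[z])_\bfH$ is an equicontinuous family, up to a uniformly vanishing error.

Along a subsequence, therefore, $R_\eps(t)\rightharpoonup Y(t)$ in $\bfH$ for every~$t$, with $Y$ weakly continuous and $Y(0)=Y_0$. The embedding $\bfH\subset\bfV'$ is compact, so $R_\eps\to Y$ in $L^2(\bfV')$. The bound in $L^2(\bfV)$ then gives convergence in $L^2(\bfH)$ and, along a further subsequence, in $\bfH$ at almost every time. This suffices to pass to the limit in the tested equation. It also suffices in~\eqref{enR}, for $s=0$ and for almost every~$s$, by weak lower semicontinuity of the left-hand side.
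\end{proof}

\section{Steering with a fixed family of actuators}\label{sec:steer}
This section uses only the actuators~\eqref{act}. We write $\Phi^\diamond u\coloneqq\bPi\sum_{i=1}^{m_0}u_i\Phi_i$.

\begin{theorem}\label{th:steer}
Let $Y_0,Y_1\in\bfH$ and $\widehat C,\eta,T_*>0$. There are $T\in(0,T_*]$, $u\in L^2(0,T;\bbR^{m_0})$, and a neighborhood of $Y_0$ in $\bfH$ with the following property. If $\norm{F}{L^2(0,2T;\bfH)}\le\widehat C$, then every weak solution with force $F+\Phi^\diamond u$ that starts in this neighborhood satisfies
\[
\frac1T\int_T^{2T}\norm{Y(t)-Y_1}{\bfH}\rmd t<\eta.
\]
\end{theorem}
The proof is completed in Section~\ref{sec:return}, after some auxiliary results.

\subsection{Potential flows}
Let $\clW\coloneqq\Pi C_c^\infty(Q,\bbR^d)\subset\clV$. Each $W\in\clW$ has the form
\begin{equation}\label{W}
W=f-\nabla p,\qquad\Delta p=\diver f,\qquad\partial_\bfn p=0,\qquad f\in C_c^\infty(Q,\bbR^d).
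\end{equation}
Outside $\supp f$, the matrix $\nabla W$ is symmetric and $\Delta W=0$. The following facts belong to the return method; see~\cite{Coron,Glass} and, for essentially this form, \cite[Lems.~2.2 and~2.3]{LLWZ}. We include proofs.

\begin{lemma}\label{lem:pot}
{\rm(i)} The traces of the functions $p$ in~\eqref{W} are dense in $C^2(\Gamma)$.

{\rm(ii)} Every point of $\Omega$ is sent into $Q$ by a finite composition of flows of fields in~$\clW$.
\end{lemma}
\begin{proof}
(i) Let $\mathfrak l\in C^2(\Gamma)'$ annihilate these traces, which include the constants. For $g\in C^\infty(\overline\Omega)$, let $p_g$ solve $\Delta p_g=g-|\Omega|^{-1}\int_\Omega g$ with $\partial_\bfn p_g=0$. The functional $g\mapsto\mathfrak l(p_g)$ is continuous on $C^\infty(\overline\Omega)$. As a distribution in $\Omega$ it is harmonic, and its gradient vanishes in~$Q$. So it equals a constant~$c_0$. By continuity, $\mathfrak l(p_g)=c_0\int_\Omega g$ whenever $g$ vanishes to infinite order on~$\Gamma$.

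Let $\phi\in C^\infty(\Gamma)$. Solve the Cauchy problem for $\Delta$ as a formal series in the normal variable, and apply Borel's lemma. This gives $p\in C^\infty(\overline\Omega)$ with $p|_\Gamma=\phi$, $\partial_\bfn p=0$, and $\Delta p$ vanishing to infinite order on~$\Gamma$. Hence $\mathfrak l(\phi)=c_0\int_\Omega\Delta p=0$.

(ii) Let $x\in\Omega$, and let $e\in\bbR^d$ be orthogonal to $W(x)$ for all $W\in\clW$. Take balls $O\Subset\Omega$, centered at~$x$, and $O'\Subset Q$, with disjoint closures. Let $\chi\in C_c^\infty(O)$ be radial with integral one. For $f\in C_c^\infty(O',\bbR^d)$, the mean value property gives $0=(\Pi f,\chi e)=(f,\Pi(\chi e))$. Write $\Pi(\chi e)=\chi e-\nabla p$. Then $p$ is harmonic in the connected set $\Omega\setminus\overline O$ and constant in~$O'$, so it is constant outside~$O$. Both $\nabla p$ and the compactly supported divergence-free field $\Pi(\chi e)$ then have zero integral. Therefore $e=0$.

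Thus the values of $\clW$ span $\bbR^d$ at every point of~$\Omega$. By the inverse function theorem, the orbits in $\Omega$ of the group generated by the flows are open. Since $\Omega$ is connected, there is only one orbit.
\end{proof}

\subsection{The cone of reproducible forces}
Fix $T$, $Y_0$, $Y_1$, and~$\widehat C$. For $Z\in\bfH$ and $G\in L^2(0,T;\bfH)$, let
\[
\clJ(Z,G)\coloneqq\sup\frac1T\int_T^{2T}\norm{Y-Y_1}{\bfH},\qquad\clI(G)\coloneqq\inf_{u\in L^2(0,T;\bbR^{m_0})}\clJ(Y_0,G+\Phi^\diamond u).
\]
The supremum runs over all $F$ with $\norm{F}{L^2(0,2T;\bfH)}\le\widehat C$ and all weak solutions with force $F+G$ and $Y(0)=Z$.

Let $Z_\eps\to Z$ and $G'_\eps\to G'$ along a sequence $\eps\to0$, and let $G_\eps$ average to~$G_*$. Apply Theorem~\ref{th:aver} to near maximizers, and recall that $w_\eps=0$ on $(T,2T)$. We find
\begin{equation}\label{usc}
\limsup_{\eps\to0}\clJ(Z_\eps,G'_\eps+G_\eps)\le\clJ(Z,G'+G_*).
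\end{equation}
In particular, $\clJ$ is upper semicontinuous. Define
\begin{align*}
\clC&\coloneqq\{G\in L^2(0,T;\bfH)\mid\clI(G')\le\clI(G'+G)\text{ for all }G'\in L^2(0,T;\bfH)\},\\
\clK&\coloneqq\{Z\in\bfH\mid\vartheta^2Z\in\clC\text{ for all real }\vartheta\in C_c^\infty(0,T)\},\qquad\clE\coloneqq\clK\cap(-\clK).
\end{align*}
The set $\clC$ is stable under addition and contains all $\Phi^\diamond u$. If $G_\eps\in\clC$ converges to $G_*$ or averages to~$G_*$, then $G_*\in\clC$. To see this, apply~\eqref{usc} to $\clI(G')\le\clJ(Y_0,G'+\Phi^\diamond u+G_\eps)$ and take the infimum over~$u$.

Hence $\clK$ is a closed convex cone, and $\clE$ is a closed subspace containing $\bPi\Phi_i$ for $i\le m_0$. Each test function on $(0,T)$ is a difference of two squares of test functions, so
\begin{equation}\label{EC}
L^2(0,T;\clE)\subset\clC.
\end{equation}

\subsection{Interior forces}
The next proof uses the convexification of~\cite{AS,Shi}. A duality argument with fast waves similar to its last step is used in~\cite[Sect.~4]{HHLZ}.

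\begin{lemma}\label{lem:int}
We have $\bPi L^2(Q,\bbR^d)\subset\clE$.
\end{lemma}
\begin{proof}
Let $\zeta\in C_c^\infty(\Omega,\bbR^d)$ be divergence free with $\bPi\zeta\in\clE$. Conditions~\eqref{av} hold with $v_\eps=\sqrt2\,\zeta$, $\mathsf M_\eps=\nabla v_\eps$, $\Xi_\eps=0$, $\mathsf e_\eps=0$, and
\[
G_\eps=\bPi\dot w_\eps\in\clC,\qquad G_{*\eps}=\bPi\bigl(\nu\Delta w_\eps-(w_\eps\cdot\nabla)w_\eps\bigr)\rightharpoonup-\vartheta^2\bPi(\zeta\cdot\nabla)\zeta.
\]
Consequently,
\begin{equation}\label{quad}
-\bPi(\zeta\cdot\nabla)\zeta\in\clK.
\end{equation}

Let $\xi$ be smooth, divergence free, and supported in~$\overline Q$, with $\bPi\xi\in\clE$. Apply~\eqref{quad} to $\zeta_j+\kappa\xi$ and add $\bPi(\zeta_j\cdot\nabla)\zeta_j\in\clE$. We get
\[
-\kappa\bPi\partial_j\xi-\kappa^2\bPi(\xi\cdot\nabla)\xi\in\clK\qquad\text{for all }\kappa\in\bbR.
\]
Dividing by $|\kappa|$ and letting $\kappa\to0^\pm$ gives $\bPi\partial_j\xi\in\clE$. We iterate this from the last fields in~\eqref{act}, and use~\eqref{psi} and the density of sums of tensor products. It follows that
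\begin{equation}\label{curls}
\bPi\bigl((e'\cdot\nabla\phi)e-(e\cdot\nabla\phi)e'\bigr)\in\clE\qquad\text{for all }\phi\in C_c^\infty(Q),\ e,e'\in\bbR^d.
\end{equation}

Now let $Z\in\bfH$ have nonpositive scalar product with every element of~$\clK$. Then $Z\perp\clE$. By~\eqref{curls}, the divergence-free field $z$ is curl free in~$Q$. So it is smooth there, with $\nabla z$ symmetric and trace free. Take $e,e'$ orthonormal, $\chi\in C_c^\infty(Q)$, and $\phi=n^{-1}\chi\sin(ne'\cdot x)$. The field in~\eqref{curls} is $\xi_n=\chi\cos(ne'\cdot x)e+O(1/n)$. By~\eqref{quad},
\[
0\ge-b(\xi_n,\xi_n,z)=\int_Q(\nabla z)\xi_n\cdot\xi_n\longrightarrow\frac12\int_Q\chi^2(\nabla z)e\cdot e.
\]
Thus $\nabla z$ is negative semidefinite in~$Q$, and hence zero. As $z$ is orthogonal to each $1_Qe_j$, it vanishes in~$Q$. The Hahn--Banach theorem now gives $\bPi L^2(Q,\bbR^d)\subset\clK$. This set is a subspace, so it lies in~$\clE$.
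\end{proof}

\subsection{Wall forces}
\begin{lemma}\label{lem:wall}
We have $\{0\}\times L^2_\bfT\subset\clE$.
\end{lemma}
\begin{proof}
For a smooth complex tangent field $U$ on~$\Gamma$, define
\[
\clG(U)\coloneqq\real\bigl((\overline U\cdot\nabla)U\bigr)_\bfT+\imag\bigl(U\diver_\Gamma\overline U\bigr).
\]
Only derivatives along $\Gamma$ occur here. In Steps 1--4 we prove that
\begin{equation}\label{GK}
(0,\beta^{-1}\clG(W|_\Gamma))\in\clK\qquad\text{for all }W\in\clW+\rmi\clW.
\end{equation}
Let $\rho$ be the distance to~$\Gamma$. Fix a tubular collar $\{\rho\le2\rho_0\}$ on which $\rho$ is smooth, and put there
\[
N\coloneqq\nabla\rho,\qquad\varsigma\coloneqq\rho/\eps,\qquad k\coloneqq1+\rmi,\qquad E\coloneqq\rme^{-k\varsigma}.
\]
Note that $N=-\bfn$ on $\Gamma$ and $\rmi\sigma=\nu k^2\eps^{-2}$. For $z\in V$ and $0\le\rho\le2\rho_0$, we have the trace inequalities
\begin{equation}\label{trace}
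\norm{z(\cdot+\rho N)}{L^2(\Gamma)}^2\le C\norm{z}{H}\norm{z}{V},\qquad\norm{z(\cdot+\rho N)-z}{L^2(\Gamma)}\le C\rho^{1/2}\norm{z}{V}.
\end{equation}

\emph{Step 1: the layer.} Given a tangent field~$U$, solve along the normals
\[
2\partial_NS+(\Delta\rho)S=0,\qquad S|_\Gamma=UN^\top-NU^\top.
\]
Multiply $S$ by a smooth cutoff supported in the collar and equal to one for $\rho\le\rho_0$. The resulting matrix field $S=S_U$ is antisymmetric, and $SN=U$ on~$\Gamma$. With the divergence taken by rows, let
\[
L_U\coloneqq\eps k^{-1}\diver(ES)=-E\bigl(SN-\eps k^{-1}\diver S\bigr).
\]
By antisymmetry, $\diver L_U=0$. For $\rho\le\rho_0$ we have $(\rmi\sigma-\nu\Delta)(ES)=-\nu E\Delta S$, and for $\rho\ge\rho_0$ the factor $E$ is exponentially small. Hence
\begin{equation}\label{helm}
\norm{(\rmi\sigma-\nu\Delta)L_U}{L^\infty(\Omega)}\le C.
\end{equation}
Let $p_U$ be harmonic in $\Omega$ with $\partial_Np_U=-k^{-1}N\cdot\diver S$ on~$\Gamma$. This problem is solvable because $\diver\diver S=0$. Then $L_U+\eps\nabla p_U\in\clV+\rmi\clV$ has trace $-U+\eps\mathsf TU$, where
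\[
\mathsf TU\coloneqq(k^{-1}\diver S+\nabla p_U)|_\Gamma
\]
is tangent and independent of~$\eps$. All these objects are linear in~$U$.

Now let $U=W|_\Gamma$, and set
\[
U_1\coloneqq\mathsf TU-(\beta k)^{-1}U,\qquad P_\eps\coloneqq W+\eps\nabla p_{U+\eps U_1},\qquad L_\eps\coloneqq L_{U+\eps U_1},\qquad W_\eps\coloneqq P_\eps+L_\eps.
\]
The field $W_\eps\in\clV+\rmi\clV$ is uniformly bounded. On $\Gamma$ it satisfies
\begin{equation}\label{Wtrace}
W_\eps=\eps(\beta k)^{-1}U+\eps^2\mathsf TU_1,\qquad\partial_NW_\eps=k\eps^{-1}U+O(1).
\end{equation}
We verify~\eqref{av} for an arbitrary~$\vartheta$, with $v_\eps\coloneqq2\eps^{-1/2}W_\eps$ and $\mathsf M_\eps\coloneqq2\eps^{-1/2}\nabla P_\eps$.

\emph{Step 2: the linear terms.} For $[z]\in\bfV$, formula~\eqref{form} gives
\[
\langle(\rmi\sigma+A)[W_\eps],[z]\rangle=\int_\Omega(\rmi\sigma-\nu\Delta)W_\eps\cdot z+\int_\Gamma(\rmi\sigma\beta W_\eps-\nu\partial_NW_\eps)\cdot z+\mathfrak d(W_\eps,z).
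\]
In the first integral, $W$ contributes a force supported in~$Q$, by~\eqref{W}. The harmonic gradient contributes nothing, and $L_\eps$ contributes a bounded force, by~\eqref{helm}. In the second integral, the two terms $\nu k\eps^{-1}U$ given by~\eqref{Wtrace} cancel, and the rest is bounded. Finally, $\norm{W_\eps}{\fkV}=O(\eps)$. Therefore
\begin{equation}\label{lin}
\tfrac{\rmd}{\rmd t}[w_\eps]+A[w_\eps]=\bPi f_\eps+\real(\rme^{\rmi\sigma t}\Xi_\eps)+O(\eps^{1/2})\qquad\text{in }L^\infty(0,2T;\bfV'),
\end{equation}
where $f_\eps$ is smooth and supported in $(0,T)\times Q$. The term $\Xi_\eps$ is a combination of $\vartheta$ and $\dot\vartheta$ whose coefficients are $O(\eps^{-1/2})$ in $\bfH+\rmi\bfH$. Thus~\eqref{av-c} holds.

\emph{Step 3: the quadratic term.} We have
\[
(w_\eps\cdot\nabla)w_\eps=2\eps^{-1}\vartheta^2\real\bigl((\overline W_\eps\cdot\nabla)W_\eps+\rme^{2\rmi\sigma t}(W_\eps\cdot\nabla)W_\eps\bigr).
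\]
Outside $Q$, $2\real(\overline P_\eps\cdot\nabla)P_\eps=\nabla|P_\eps|^2$ and $2(P_\eps\cdot\nabla)P_\eps=\nabla(P_\eps\cdot P_\eps)$. Up to a gradient, the terms containing only $P_\eps$ are thus supported in~$Q$.

The other terms are supported in the collar. There we extend functions on $\Gamma$ constantly along the normals. Write $L_\eps=-E\widetilde U_\eps$. Both $P_\eps$ and $\widetilde U_\eps$ are polynomials in $\eps$ with smooth coefficients, and both equal $U$ on $\Gamma$ when $\eps=0$. Hence $W_\eps=(1-E)U+O(\rho+\eps)$.

We need the normal component to one more order. Since $\diver W=0$, we have $W\cdot N=-\rho\diver_\Gamma U+O(\rho^2)$. By antisymmetry, $N\cdot SN=0$ and $N\cdot\diver S=-\diver(SN)$. On $\Gamma$ this gives $N\cdot\diver S_U=-\diver_\Gamma U$ and $\partial_Np_U=k^{-1}\diver_\Gamma U$. Therefore
\[
W_\eps\cdot N=-\eps\Bigl(\varsigma-\frac{1-E}{k}\Bigr)\diver_\Gamma U+O\bigl((\rho+\eps)^2\bigr).
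\]
Insert these expansions into $(\overline W_\eps\cdot\nabla)L_\eps=k\eps^{-1}E(\overline W_\eps\cdot N)\widetilde U_\eps-E(\overline W_\eps\cdot\nabla)\widetilde U_\eps$. We obtain
\begin{equation}\label{prof}
(\overline W_\eps\cdot\nabla)L_\eps+(\overline L_\eps\cdot\nabla)P_\eps=g_1(\varsigma)(\overline U\cdot\nabla)U+g_2(\varsigma)U\diver_\Gamma\overline U+O\bigl(\eps(1+\varsigma)^2\rme^{-\varsigma}\bigr),
\end{equation}
where
\[
g_1\coloneqq|E|^2-E-\overline E,\qquad g_2\coloneqq-kE\Bigl(\varsigma-\frac{1-\overline E}{\overline k}\Bigr).
\]
Direct integration, by parts in the case of~$g_2$, gives
\[
\int_0^\infty g_1=-\frac12,\qquad\int_0^\infty g_2=-\int_0^\infty E(1-\overline E)=\frac\rmi2.
\]
If $|g(\varsigma)|\le C\rme^{-\varsigma/2}$ and $a$ is a bounded field on~$\Gamma$, then~\eqref{trace} yields
\[
\eps^{-1}\int_{\rho<2\rho_0}g(\varsigma)\,a\cdot z\,\rmd x=\Bigl(\int_0^\infty g\Bigr)\int_\Gamma a\cdot z+O(\eps^{1/2})\norm{z}{V}.
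\]
The remainder in~\eqref{prof}, divided by~$\eps$, is $O(\eps^{1/2})$ in $L^2(\Omega)$. The same computation without conjugates applies to the coefficient of~$\rme^{2\rmi\sigma t}$. Hence, in $L^\infty(0,2T;\bfV')$,
\begin{equation}\label{nonlin}
B(w_\eps,w_\eps)=\bPi\widetilde f_\eps-\vartheta^2(0,\beta^{-1}\clG(U))+\vartheta^2\real(\rme^{2\rmi\sigma t}Z_2)+O(\eps^{1/2}).
\end{equation}
Here $\widetilde f_\eps$ is smooth and supported in $(0,T)\times Q$, and $Z_2\in\bfH+\rmi\bfH$ does not depend on~$\eps$. The term containing $Z_2$ tends weakly to zero. So~\eqref{lin} and~\eqref{nonlin} give~\eqref{av-a} and~\eqref{av-b}, with
\[
G_\eps=\bPi(f_\eps+\widetilde f_\eps),\qquad G_*=\vartheta^2(0,\beta^{-1}\clG(U)).
\]

\emph{Step 4: condition~\eqref{av-d}.} It suffices to show that $b_\eps(r,z)\coloneqq\eps^{-1/2}b(r,L_\eps,z)$ tends to zero in norm as a bilinear form on~$V$. Since $|L_\eps|\le C\rme^{-\varsigma}$, relations~\eqref{b} and~\eqref{trace} give
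\[
|b_\eps(r,z)|=\eps^{-1/2}|b(r,z,L_\eps)|\le C\norm{r}{H}^{1/2}\norm{r}{V}^{1/2}\norm{z}{V}.
\]
For fixed $r\in\clV$ we have $|r\cdot N|\le C_r\rho$, so $|(r\cdot\nabla)L_\eps|\le C_r(1+\varsigma)\rme^{-\varsigma}$. By~\eqref{trace}, this gives $|b_\eps(r,z)|\le C_r\eps^{1/2}\norm{z}{V}$. Given $\kappa>0$, cover the unit ball of $V$ by finitely many $H$-balls of radius $\kappa$ whose centers are smooth and lie in that unit ball. The two bounds show that the upper limit of the norm of $b_\eps$ is at most $C\kappa^{1/2}$. This proves~\eqref{av-d}.

So $G_\eps$ averages to~$G_*$. By Lemma~\ref{lem:int} and~\eqref{EC}, $G_\eps\in\clC$. This proves~\eqref{GK}.

\emph{Step 5: density.} Lemma~\ref{lem:pot}(i) and the closedness of the cone $\clK$ give $(0,\clG(\nabla_\Gamma\phi))\in\clK$ for all complex $\phi\in C^\infty(\Gamma)$. Let $\chi\in C^\infty(\Gamma)$ be real, let $\mathbf t_j\coloneqq\nabla_\Gamma x_j$, and take $U=\nabla_\Gamma(n^{-3/2}\chi\rme^{\mp\rmi nx_j})$. Then
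\[
U\diver_\Gamma\overline U=\pm\rmi\chi^2|\mathbf t_j|^2\mathbf t_j+O(1/n),\qquad(\overline U\cdot\nabla)U=\mp\rmi\chi^2|\mathbf t_j|^2\mathbf t_j+O(1/n).
\]
Hence $\clG(U)\to\pm\chi^2|\mathbf t_j|^2\mathbf t_j$, and so $(0,\chi^2|\mathbf t_j|^2\mathbf t_j)\in\clE$. A field $g\in L^2_\bfT$ orthogonal to all these fields satisfies $g_j=g\cdot\mathbf t_j=0$ almost everywhere, for each~$j$. Their span is therefore dense in~$L^2_\bfT$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:steer}}\label{sec:return}
By Lemmas~\ref{lem:int} and~\ref{lem:wall}, for every $T$ the space $\clE$ contains the closure $\clE_*$ of $\Pi L^2(Q,\bbR^d)\times L^2_\bfT$. It suffices to find, for small~$T$, a force $G\in L^2(0,T;\clE_*)$ with $\clJ(Y_0,G)<\eta$. Indeed, \eqref{EC} then gives $\clI(0)\le\clI(G)<\eta$. So $\clJ(Y_0,\Phi^\diamond u)<\eta$ for some~$u$, and~\eqref{usc} extends this to a neighborhood of~$Y_0$.

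We construct $G$ by transporting a one-form along a return flow, as in~\cite[Sect.~3.2]{LLWZ}. Write $Y_i=(y_i,\varphi_i)$. Choose a divergence-free $\xi\in C_c^\infty(\Omega,\bbR^d)$ with $\norm{y_0+\xi-y_1}{H}<\eta/2$. By Lemma~\ref{lem:pot}(ii) and a partition of unity, $\xi$ is a finite sum of smooth fields~$\xi_l$, each of whose supports is sent into $Q$ by a composition of flows.

For each $l$ in turn, run these flows, pause, and run them backwards. After a smooth change of time, this defines a finite sum $W(s)=\sum_ia_i(s)W_i$, with $W_i\in\clW$ and $a_i\in C_c^\infty(0,\frac12)$. Its flow $X_s$ is the identity for $s\ge\frac12$, and $X_s(\supp\xi_l)\subset Q$ for $s$ in an open interval $I_l\subset(0,\frac12)$. Let the smooth function $c_l$ increase from $0$ to $1$ within~$I_l$, and let $c$ do so within $(\frac12,1)$.

Let $\kappa>0$, to be fixed in terms of $W$ and~$\eta$. Choose $z_0,z_1\in\clV$ with
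\[
\norm{[z_0]-Y_0}{\bfH}\le\kappa,\qquad\norm{[z_1]-(0,\varphi_1-\varphi_0)}{\bfH}\le\kappa.
\]
Define the smooth field $\mathsf q$ by $\mathsf q(s,X_s(x))=(\nabla X_s(x))^{-\top}\bigl(z_0(x)+\sum_lc_l(s)\xi_l(x)\bigr)$. Then
\[
\partial_s\mathsf q+(W\cdot\nabla)\mathsf q+(\nabla W)^\top\mathsf q\quad\text{is supported in }Q.
\]
Let $v\coloneqq\Pi\mathsf q$. We have $(W\cdot\nabla)\nabla p+(\nabla W)^\top\nabla p=\nabla(W\cdot\nabla p)$ for every smooth~$p$, and $\nabla W$ is symmetric outside~$Q$. Hence
\[
\partial_s[v]+B(W,v)+B(v,W)\in\clE_*,\qquad\partial_s[W]+B(W,W)\in\clE_*.
\]
Also $v(0)=z_0$, and $v(s)=z_0+\xi$ for $s\ge\frac12$. Since $\Delta W_i$ is supported in~$Q$, formula~\eqref{form} shows that $A[W_i]$ is an element of $\clE_*$ plus the boundary functional $\mathfrak d(W_i,\cdot)\in\fkV'$. As $L^2_\bfT$ is dense in~$\fkV'$, each $A[W_i]$ lies within distance $T$ of $\clE_*$ in~$\bfV'$.

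For $t\in[0,2T]$, set
\[
z(t)\coloneqq T^{-1}W(t/T)+v(t/T)+c(t/T)z_1.
\]
The time supports of $W$ and $c$ are disjoint. The preceding relations therefore give
\[
\clN([z])=G+T^{-1}c'(t/T)\bPi z_1+\mathsf e,\qquad G\in L^2(0,T;\clE_*),\qquad\norm{\mathsf e}{L^\infty(0,2T;\bfV')}\le C_\kappa,
\]
with $C_\kappa$ independent of~$T$. For small $T$ we have $\int_0^{2T}\norm{\nabla z}{L^\infty}\le1+\int_0^1\norm{\nabla W}{L^\infty}$. Moreover, $\norm{F}{L^1(0,2T;\bfH)}\le(2T)^{1/2}\widehat C$ and $\norm{z_1}{H}\le\kappa$. By Lemma~\ref{lem:rel} and the Gronwall lemma, every weak solution with force $F+G$ and initial state $Y_0$ satisfies
\[
\sup_{[0,2T]}\norm{Y-[z]}{\bfH}\le C_W\bigl(\kappa+(C_\kappa+\widehat C)T^{1/2}\bigr),
\]
where $C_W$ depends only on~$W$. On $[T,2T]$ we have $z=z_0+\xi+z_1$, so $\norm{[z]-Y_1}{\bfH}<2\kappa+\eta/2$. Choosing first $\kappa$ and then $T$ small gives $\clJ(Y_0,G)<\eta$.\qed

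\section{Stabilizability}\label{sec:stab}
From now on, $Y=\bfY-\widehat\bfY$ is again the error. With $\clB_aZ\coloneqq B(a,z)+B(z,a)$, it solves
\begin{equation}\label{err}
\dot Y+AY+\clB_{\widehat\bfy}Y+B(y,y)=\bPi\textstyle\sum_iu_i\Phi_i.
\end{equation}
Lemma~\ref{lem:rel} applies with $Z=\widehat\bfY$. We first treat small errors.

\begin{theorem}\label{th:local}
Let Assumptions~\ref{ass:D} and~\ref{ass:target} hold, and let $\mu>0$. There are a dyadic generation and constants $C_1\ge1$, $\delta_1\in(0,1]$, depending only on $(Q,\mu,\widehat C)$, and uniformly bounded operators $K(t)$, with the following property. Every weak solution with $u=K(t)Y$ satisfies
\[
\norm{Y(t)}{\bfH}\le C_1\rme^{-\mu(t-s)}\norm{Y(s)}{\bfH}\qquad\text{for all }t\ge s,
\]
whenever $s$ is admissible and $\norm{Y(s)}{\bfH}\le\delta_1$.
\end{theorem}

The proof uses a weak observability inequality in the sense of~\cite{TWX}, and no null controllability. As in~\cite[Sect.~3.1]{HHLZ}, we rely on compactness and on the following theorem of Fabre~\cite[Thm.~1.4]{Fabre}, which extends~\cite{FL}. It involves no boundary condition.

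\begin{theorem}[Fabre]\label{th:ucp}
Let $I$ be a bounded open interval and let $c_{jl}\in L^\infty(I\times\Omega,\bbR^d)$. Suppose that $\theta\in L^2(I;W^{1,2}(\Omega,\bbR^d))$ and $p\in L^2(I\times\Omega)$ solve
\[
\partial_t\theta-\nu\Delta\theta+\textstyle\sum_{j,l}c_{jl}\partial_j\theta_l+\nabla p=0,\qquad\diver\theta=0.
\]
If $\theta=0$ in $I\times Q$, then $\theta=0$ in $I\times\Omega$.
\end{theorem}

\subsection{A weak observability inequality}
Let $\mathcal T$ be the set of fields $a$ whose norms in $L^\infty(0,1;V)$ and in $L^\infty((0,1)\times\Omega)$ are at most~$\widehat C$. By~\eqref{b},
\begin{equation}\label{Ba}
\langle\clB_aZ,\Theta\rangle=-\int_\Omega z\cdot(\nabla\theta+(\nabla\theta)^\top)a.
\end{equation}
So the equation $\dot Z+AZ+\clB_aZ=0$ is well posed, with energy estimates uniform in $a\in\mathcal T$. The same is true of its backward adjoint
\begin{equation}\label{adj}
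-\dot\Theta+A\Theta=\bPi\bigl((\nabla\theta+(\nabla\theta)^\top)a\bigr).
\end{equation}
Let $\clU_n\subset L^2(\Omega,\bbR^d)$ be the span of the fields $1_{Q'}e_j$ of generation~$n$. Let $\mathsf P_n$ be the orthogonal projection onto~$\clU_n$.

\begin{lemma}\label{lem:obs}
For each $q>0$ there is $n$ such that, for all $a\in\mathcal T$, all solutions of~\eqref{adj} satisfy
\[
\norm{\Theta(0)}{\bfH}^2\le q^2\norm{\Theta(1)}{\bfH}^2+n^2\int_0^1\norm{\mathsf P_n\theta}{L^2}^2.
\]
\end{lemma}
\begin{proof}
Otherwise, for each $n$ there is a counterexample $(a_n,\Theta_n)$ with $\norm{\Theta_n(1)}{\bfH}=1$. The energy estimate gives $\norm{\Theta_n(0)}{\bfH}\le C\norm{\Theta_n(t)}{\bfH}\le C^2$ for $t\in[0,1]$. Hence
\[
\norm{\Theta_n}{L^2(0,1;\bfH)}\ge q/C,\qquad\mathsf P_n\theta_n\to0\text{ in }L^2((0,1)\times\Omega).
\]
Along a subsequence, $a_n$ converges weakly-$*$ in $L^\infty(V)$ to some $a\in\mathcal T$. By the Aubin--Lions lemma, we may also assume that $\Theta_n\to\Theta$ strongly in $L^2(\bfH)$ and weakly in $L^2(\bfV)$. For $z\in\clV$, the term $\langle\clB_{a_n}[z],\Theta_n\rangle=b(a_n,z,\theta_n)+b(z,a_n,\theta_n)$ passes to the limit. So $\Theta\neq0$ solves~\eqref{adj}. Since $\mathsf P_n$ converges strongly to multiplication by~$1_Q$, we have $\theta=0$ in $(0,1)\times Q$.

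The right-hand side of~\eqref{adj} is in $L^2(\bfH)$, and $A$ is symmetric and coercive. Hence $\dot\Theta\in L^2(I;\bfH)$ for every $I\Subset(0,1)$. Testing with compactly supported fields and using de Rham's theorem~\cite[Ch.~1, Props.~1.1 and~1.2]{Temam}, we obtain a pressure in $L^2(I\times\Omega)$. Theorem~\ref{th:ucp}, with time reversed, gives $\theta=0$. Then $\Theta=[\theta]=0$ at almost every time, a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{th:local}}
\emph{The linear system.} Take $q\coloneqq\rme^{-\mu-1}$ and $n$ from Lemma~\ref{lem:obs}. We identify inputs with elements of~$\clU_n$, the inputs of the actuators~\eqref{act} being zero. Let $\mathsf B\coloneqq\bPi|_{\clU_n}$, so that $\mathsf B^*\Theta=\mathsf P_n\theta$. Let $\clS(t,s)$ be the evolution operator of $\dot Z+AZ+\clB_{\widehat\bfy}Z=0$. For an integer $j\ge0$ and $t\in[j,j+1)$, write $\clS_t\coloneqq\clS(j+1,t)$ and define
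\begin{equation}\label{K}
\Lambda_t\coloneqq q^2\mathbf 1+n^2\int_t^{j+1}\clS_s\mathsf B\mathsf B^*\clS_s^*\,\rmd s,\qquad K(t)\coloneqq-n^2\mathsf B^*\clS_t^*\Lambda_t^{-1}\clS_t.
\end{equation}
This is a standard finite-horizon linear-quadratic feedback. Since $\Lambda_t\ge q^2\mathbf 1$, it is uniformly bounded. It is also strongly continuous on each $[j,j+1)$.

Given $Z(j)$, put $\Theta_1\coloneqq\Lambda_j^{-1}\clS_jZ(j)$, and apply the input $-n^2\mathsf B^*\clS_t^*\Theta_1$ to the linear system. Duhamel's formula reads
\[
Z(j+1)=\clS_tZ(t)-(\Lambda_t-q^2\mathbf 1)\Theta_1,\qquad t\in[j,j+1).
\]
For $t=j$ it gives $Z(j+1)=q^2\Theta_1$. For general $t$ it then gives $\Theta_1=\Lambda_t^{-1}\clS_tZ(t)$. So this input equals $K(t)Z(t)$. By Lemma~\ref{lem:obs},
\[
(\Lambda_j\Theta_1,\Theta_1)_\bfH=(Z(j),\clS_j^*\Theta_1)_\bfH\le\norm{Z(j)}{\bfH}(\Lambda_j\Theta_1,\Theta_1)_\bfH^{1/2}.
\]
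Therefore $q\norm{\Theta_1}{\bfH}\le\norm{Z(j)}{\bfH}$, and $\norm{Z(j+1)}{\bfH}\le q\norm{Z(j)}{\bfH}$. The evolution operator $\clS_K(t,s)$ of the linear closed loop thus has norm at most $C_2\rme^{-(\mu+1)(t-s)}$, for a constant $C_2=C_2(Q,\mu,\widehat C)$.

\emph{The nonlinear system.} By Lemma~\ref{lem:rel}, \eqref{b}, and the Gronwall lemma, for admissible~$s$,
\begin{equation}\label{growth}
\norm{Y(t)}{\bfH}^2+\int_s^t\norm{Y}{\bfV}^2\le\rme^{C(t-s)}\norm{Y(s)}{\bfH}^2.
\end{equation}
Fix $T_1\ge2$ with $C_2\rme^{1-T_1}\le\frac12$. We claim that there is $\delta_1\in(0,1]$, the same for all targets with the bound~$\widehat C$, such that
\begin{equation}\label{close}
\norm{Y-\clS_K(\cdot,s)Y(s)}{L^2(s,s+T_1;\bfH)}\le\tfrac12\rme^{-\mu T_1}\norm{Y(s)}{\bfH}
\end{equation}
whenever $s$ is admissible and $\norm{Y(s)}{\bfH}\le\delta_1$.

If not, take counterexamples $Y_i$ with $\kappa_i\coloneqq\norm{Y_i(s_i)}{\bfH}\to0$. By~\eqref{growth}, $\kappa_i>0$. Shift $s_i$ to zero, and denote the shifted targets and feedbacks by $a_i$ and~$K_i$. Let $R_i$ be the difference in~\eqref{close} divided by~$\kappa_i$. It is bounded in $L^\infty(\bfH)\cap L^2(\bfV)$ and solves
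\[
\dot R_i+AR_i+\clB_{a_i}R_i=\mathsf BK_iR_i-\kappa_i^{-1}B(y_i,y_i),\qquad R_i(0)=0.
\]
Write $R_i=R_i'+R_i''$, where $R_i''$ solves this problem with right-hand side $\mathsf BK_iR_i$ only. Then $R_i'$ is bounded in the same spaces. Its right-hand side is $O(\kappa_i)$ in $L^{4/3}(\bfV')$, by~\eqref{b} and~\eqref{growth}.

By the Aubin--Lions lemma, a subsequence of $R_i'$ converges in $L^2(\bfH)$. By~\eqref{Ba}, the limit is an $L^2(\bfV)$ solution of $\dot Z+AZ+\clB_aZ=0$ with $Z(0)=0$, where $a$ is a weak-$*$ limit of the~$a_i$. So the limit is zero. Next,
\[
\norm{R_i''(t)}{\bfH}^2\le C\int_0^t\bigl(\norm{R_i'}{\bfH}^2+\norm{R_i''}{\bfH}^2\bigr),
\]
and the Gronwall lemma gives $R_i''\to0$ as well. This contradicts the failure of~\eqref{close}, and proves the claim.

By~\eqref{close} and the choice of~$T_1$, there is an admissible $s'\in[s+T_1-1,s+T_1]$ with $\norm{Y(s')}{\bfH}\le\rme^{-\mu(s'-s)}\norm{Y(s)}{\bfH}$. We iterate this, and use~\eqref{growth} between the successive times.\qed

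\subsection{Proof of Theorem~\ref{th:main}}
Take $K$, $C_1$, and $\delta_1$ from Theorem~\ref{th:local}, and let $\delta\coloneqq\delta_1/C_1$.

\emph{The target.} By Assumption~\ref{ass:target}, \eqref{energy}, and~\eqref{evol}, the target is bounded in $L^2(t,t+1;\bfV)$ and its derivative is bounded in $L^2(t,t+1;\bfV')$, uniformly in~$t$. So $\widehat\bfY$ is continuous in $\bfH$ and uniformly continuous in~$\bfV'$. Its values lie in the compact subset $\widehat{\mathcal X}\coloneqq\{[v]\mid\norm{v}{V}\le\widehat C\}$ of~$\bfH$. Hence it is uniformly continuous in~$\bfH$. Choose $T_*\le\tau/4$ such that
\[
|\widehat\bfY(t)-\widehat\bfY(s)|_\bfH\le\delta/3\qquad\text{whenever }|t-s|\le2T_*.
\]

\emph{The thresholds.} Let $\norm{\bfY_0}{\bfH}\le n$. With zero input, \eqref{energy} gives $\int_0^{\tau/2}\norm{\bfY}{\bfV}^2\le n^2+C\widehat C^2$. Choose $M_n$ with $M_n^2\tau/2$ larger than this bound. Then the free solution meets $\mathcal X_n\coloneqq\{Z\in\bfV\mid\norm{Z}{\bfV}\le M_n\}$ before time~$\tau/2$. The set $\mathcal X_n$ is compact in~$\bfH$. Both $\mathcal X_n$ and the closed $\delta$-ball are weakly closed, so the infima defining $t_1$ and $t_2$ are attained when finite.

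\emph{The lists.} For each $(Y_0,Y_1)\in\mathcal X_n\times\widehat{\mathcal X}$, apply Theorem~\ref{th:steer} with $\eta=\delta/3$. Form the product of the resulting neighborhood of $Y_0$ with the open ball of radius $\delta/3$ around~$Y_1$. Finitely many of these products cover $\mathcal X_n\times\widehat{\mathcal X}$. Their inputs, extended by zero, form the list. In~\eqref{feed}, $u_*$ is the input of the first product that contains $(\bfY(t_1),\widehat\bfY(t_1))$.

A closed-loop solution is obtained by restarting a weak solution at each switching time. Now consider any closed-loop solution, and suppose that $t_2>\tau$. Then $t_1\le\tau/2$. By Theorem~\ref{th:steer}, there is $t\in(t_1,t_1+2T_*)$ with $\norm{\bfY(t)-Y_1}{\bfH}<\delta/3$. At this time $t<\tau$ we have $\norm{Y(t)}{\bfH}<\delta$, a contradiction. Thus $t_2\le\tau$.

\emph{The estimates.} Theorem~\ref{th:local} gives
\begin{equation}\label{after}
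\norm{Y(t)}{\bfH}\le C_1\delta\rme^{-\mu(t-t_2)}\le\delta_1\le1\qquad\text{for }t\ge t_2.
\end{equation}
So that theorem applies from every admissible $s\ge t_2$, and gives both claimed estimates for such~$s$. If $s<t_2$, then $\delta\le\min\{1,\norm{Y(s)}{\bfH}\}$. In this case~\eqref{after} gives the inequality in~\eqref{main} for all $t\ge t_2$, with $C=C_1\rme^\mu$.

There remains the case $s\le t<t_2$. The list is finite, so~\eqref{energy} bounds $\norm{Y}{\bfH}$ on $[0,t_2]$ by a constant~$C_{n,\tau}$. Since $\norm{Y(s)}{\bfH}>\delta$, estimate~\eqref{goal} holds there with the constant $\rme^\mu C_{n,\tau}/\delta$.\qed

\subsection{Proof of Theorem~\ref{th:explicit}}
By~\eqref{b}, there is $C_3$ with $|b(y,\widehat\bfy,y)|\le\frac12\norm{Y}{\bfV}^2+C_3\norm{Y}{\bfH}^2$. We claim that, for small $h$ and large~$\lambda$,
\begin{equation}\label{coerc}
\tfrac12\norm{Z}{\bfV}^2+\lambda\norm{P_{\Pi\clU}z}{H}^2\ge(\mu+C_3)\norm{Z}{\bfH}^2\qquad\text{for all }Z\in\bfV.
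\end{equation}
Unlike in~\cite[Thm.~5.2]{PR}, the right-hand side includes the boundary energy.

If the claim fails, there are counterexamples $Z_n$ with $\norm{Z_n}{\bfH}=1$, $h_n\to0$, and $\lambda_n\to\infty$. They are bounded in~$\bfV$, and $P_{\Pi\clU}z_n\to0$, where $\clU$ belongs to the $n$th placement. A subsequence converges in $\bfH$ to some $[z]\in\bfV$ with $\norm{[z]}{\bfH}=1$. For $\phi\in C(\overline\Omega,\bbR^d)$, the fields
\[
\phi_n\coloneqq\sum_i|\omega_i|^{-1}1_{\omega_i}\int_{\clO_i}\phi\ \in\clU
\]
are bounded by $\norm{\phi}{L^\infty}/c$. Testing with continuous fields shows that $\phi_n\rightharpoonup\phi$ in~$L^2$. Hence $(z,\phi)=\lim(z_n,\phi_n)=\lim(P_{\Pi\clU}z_n,\phi_n)=0$. So $[z]=0$, a contradiction.

Let $\mathsf E\coloneqq\norm{Y}{\bfH}^2$. Lemma~\ref{lem:rel} and~\eqref{coerc} give $\mathsf E(t)+2\mu\int_s^t\mathsf E\le\mathsf E(s)$ for admissible $s$ and $t\ge s$. In particular, $\mathsf E\ge\mathsf E(t)$ almost everywhere in $(s,t)$, so $(1+2\mu(t-s))\mathsf E(t)\le\mathsf E(s)$. Apply this along finer and finer partitions of $[s,t]$ whose interior points are admissible. The result is $\mathsf E(t)\le\rme^{-2\mu(t-s)}\mathsf E(s)$.\qed

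\section{Satisfiability of the assumptions}\label{sec:satisf}

\subsection{The boundary operator, the target, and the placements}
Assumption~\ref{ass:D} holds for $\fkD=\alpha\mathbf 1$ with $\gamma=0$, and for $\fkD=\alpha\mathbf 1+\Delta_\partial$ with $\gamma=1$. The boundary may have several components, and $\omega$ need not be close to any of them. For these operators, every $\widehat\bfy\in W^{1,\infty}(\bbR_+;H\cap C^2(\overline\Omega,\bbR^d))$ satisfies Assumption~\ref{ass:target}, with the forces that it defines through~\eqref{nse}.

The partitions in~\cite[Assumption~5.1]{PR} are placements in our sense, after multiplying $h$ by a constant. In any smooth domain, one may also take as cells the cubes of a fine grid that lie in~$\Omega$, each with a concentric subcube of fixed relative size.

\subsection{The profiles of the actuators}
\begin{lemma}\label{lem:psi}
Let $X$ be the Fr\'echet space of smooth real functions on $\bbR$ supported in $[-\ell,\ell]$. The pairs satisfying~\eqref{psi} form a residual subset of $X\times X$.
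\end{lemma}
\begin{proof}
Fix $\phi\in X$ and $\eta>0$. Consider the pairs for which some linear combination of derivatives of $\psi_1$ and $\psi_2$ is at $C^1$-distance less than $\eta$ from~$\phi$. They form an open set. By separability and Baire's theorem, it suffices to show that this set is dense.

It is enough to approximate a pair $(\psi_1,\psi_2)$ supported in $(-a,a)$ with $a<\ell$. Choose a mollifier $\varrho$ supported in $(a-\ell,\ell-a)$ such that $\varrho*\psi_i$ is close to $\psi_i$ in~$X$. By $L^2$ approximation, there are real trigonometric polynomials~$g_i$, of period $2a$ and degree at most some~$n$, such that $\varrho*(1_{(-a,a)}g_i)$ is still close to~$\psi_i$.

Let $\chi\coloneqq1_{(-a,a)}\cos^{2n}(\pi x/(2a))$. Its derivatives of order at most $2n$ contain no Dirac masses. Its Fourier coefficients on $(-a,a)$ are nonzero exactly for the indices $-n,\dots,n$. Lagrange interpolation thus gives real polynomials $p_i$ of degree at most $2n$ with $p_i(\partial)\chi=1_{(-a,a)}g_i$. So $p_i(\partial)(\varrho*\chi)$ is close to~$\psi_i$.

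This remains true after a small change of the coefficients that makes $p_1$ and $p_2$ coprime. Take real polynomials $q_i$ with $p_2q_1-p_1q_2=1$ and, for small $\kappa>0$, set
\[
\widetilde\psi_i\coloneqq p_i(\partial)(\varrho*\chi)+\kappa q_i(\partial)\phi.
\]
This pair is close to $(\psi_1,\psi_2)$, and $p_2(\partial)\widetilde\psi_1-p_1(\partial)\widetilde\psi_2=\kappa\phi$.
\end{proof}

\subsection{Remarks}
\begin{remark}\label{rem:C1}
Localized actuators cannot give $C=1$ at every rate. Let $\widehat\bfy=0$ and $\bfF=0$. Let $\bfY_0=[y_0]$, where $y_0\ne0$ is a divergence-free test field supported in $\Omega\setminus\overline\omega$. For any locally square integrable input,
\[
\tfrac{\rmd}{\rmd t}(Y,\bfY_0)_\bfH=\nu(y,\Delta y_0)+b(y,y_0,y).
\]
Weak solutions are strongly continuous at $t=0$, so the right-hand side tends to $-\nu\norm{\nabla y_0}{L^2}^2$ as $t\to0$. Thus~\eqref{goal} with $C=1$ forces $\mu\le\nu\norm{\nabla y_0}{L^2}^2/\norm{y_0}{L^2}^2$, whatever the number of actuators in~$\omega$.
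\end{remark}

\begin{remark}
The proof of Theorem~\ref{th:main} uses compactness. It gives no explicit bound on the number of indicator actuators, nor on the size of the solution before time~$\tau$. It also needs $\beta>0$, through the definition of $U_1$ in the proof of Lemma~\ref{lem:wall}.
\end{remark}

\end{document}
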